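# An Entropy Law for Proactive Setup of Small Flows in Undirected Minor-Free Edge Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— A software-defined edge network can hide flow setup latency by installing rules and reserving bandwidth before a user moves. This paper asks how much capacity that takes. A network has headroom α if a reactive controller could route every combination of user positions with a 1/α share of its bandwidth and flow tables. Let H be the average entropy of a user's next cell. We let the alternative routes of one user share resources. We assume undirected links, boundedly many servers and bandwidth classes, and resources that each hold at least logarithmically many flows. On planar topologies, and on all topologies that exclude a fixed minor, we give a polynomial-time algorithm that respects every capacity and has expected flow setup hit ratio at least α/(α + O(H + 1)). For α ≥ 1 and H ≥ 2, this is worst-case optimal on planar topologies up to the constant. In particular, headroom O(H/ε) suffices for hit ratio 1 − ε when H ≥ 2. Excluding a minor is exactly the condition for this law: on every other class of topologies, the worst-case requirement is exponential in H/ε. The main tool is a tight approximate max-flow min-cut theorem for packing Steiner trees of many groups under node and link capacities.**

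***Index Terms*— Software-defined networking, mobile edge computing, entropy, Steiner tree packing, graph minors.**

## I. Introduction

Latency-sensitive mobile services cannot wait for a software-defined network (SDN) controller at every handover. The controller can avoid the wait by preparing routes from the cells that a user may enter. Each prepared route occupies link bandwidth and flow-table (TCAM) entries, whether or not the user arrives.

Zeng et al. [1] made this tradeoff explicit. They maximize the flow setup hit ratio (FSHR), the probability that a user finds its route ready, under both kinds of capacity. They prove NP-hardness and give an approximation algorithm for default routing and a heuristic for dynamic routing. Their results leave open how large the optimum is. *If a network can serve its users reactively, how much more capacity does it need to serve them without setup latency?*

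When each user has at most $\zeta$ candidate cells, a factor $\zeta$ suffices, and it can be necessary if every candidate is reserved separately. This factor grows as cells shrink and the planning horizon lengthens. A user occupies only one cell at a time, however, so its alternative routes can share a tree. We determine the worst-case capacity requirement with this sharing.

The paper makes three contributions, all for undirected links. The first two assume boundedly many servers and bandwidth classes, and *small flows*: each of the $m$ nodes and links can hold $\Omega(\log m)$ flows.

- **An entropy law.** Let the capacity be $\alpha$ times what worst-case reactive routing needs, and let $H$ be the mobility entropy. On topologies excluding a fixed minor, an FSHR of $\alpha/(\alpha+O(H+1))$ is achievable in polynomial time, and $\alpha=O(\log(\zeta+1))$ gives an FSHR of 100%. Planar instances match the first bound up to its constant for all $\alpha\ge1$ and $H\ge2$.
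- **A dichotomy.** For $H\ge2$, the factor needed for an FSHR of $1-\varepsilon$ is $O(H/\varepsilon)$ on every class of topologies that excludes a minor. It is $2^{\Theta(H/\varepsilon)}$ on every other class.
- **A packing theorem.** Consider groups of at most $q$ terminals, each containing one of $K$ roots, in a graph that excludes a fixed minor and has node and link capacities. The cut condition implies a fractional Steiner tree packing with congestion $O(\log(Kq))$, whatever the size of the graph and the number of groups. For one root this is tight on planar graphs.

These are scaling laws. The constants are large, and no numerical gain is claimed for the six-neighbor setting of [1].

Section II reviews earlier work, Section III gives an example, and Section IV states the model and results. Sections V and VI present the algorithms. Section VII proves the lower bounds, and Section VIII concludes.

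## II. Related Work

The relevant work falls into two groups: advance reservation for mobile users, and the theory of routing under uncertain demand.

### A. Advance Reservation for Mobile Users

MoRule [2] and Mobi-Flow [3] place rules according to predicted movement. Zeng et al. [1] add bandwidth constraints and take the FSHR as the objective. Preparing a tree over a user's possible cells goes back to the virtual connection tree of Acampora and Naghshineh [4]. Bhattacharya and Das [5] relate mobility entropy to the signaling cost of location tracking. These works do not characterize the worst-case capacity cost of proactive setup.

### B. Uncertain Demand and Tree Packing

With link capacities alone, Räcke's decomposition [6] gives an $O(\log m)$ gap between cuts and multi-group Steiner tree packing, as used by Braverman and He [7]. Goyal, Olver and Shepherd [8] prove a logarithmic gap between oblivious and dynamic routing. Hajiaghayi et al. [9] prove a logarithmic lower bound for single-sink oblivious routing on grids. They also study node capacities, for which the optimal ratio is polynomial in general. Bryant and Tupper [10] express tree packing gaps as embedding distortions. Kaminski [11] studies these distortions on trees and cycles and under taking minors.

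With node capacities, flow-cut theorems are known for terminal pairs [12], [13]. Constant-factor results are known for the Steiner trees of a single group in planar graphs [14], [15].

Our setting combines many groups with node capacities. To our knowledge, a gap that is logarithmic in the group size and independent of the network size is new even for planar graphs with one root and link capacities alone.

The proof borrows several ideas: greedy merging of spiders [16], exponential prices [17], padded partitions [18], [19] and their vertex versions [12], [20], and a neighborhood-counting argument from [21]. Choosing scales by distance to a fixed set is familiar from Lipschitz extension [22]. The new step is a family of node cuts, built by nested random hashing, that pays for all groups at once.

## III. Motivation

Consider four cells along a road. Consecutive cells are joined by links of capacity 4, and each cell has an uplink of capacity 1 to a server. Four users of unit bandwidth will each enter a uniformly random cell, and TCAM is plentiful. A reactive controller can serve every outcome by giving each user its own uplink.

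Separate reservations allow only four prepared routes, so the FSHR is at most 25%. Sharing along shortest paths does not help, because a user's four shortest paths have no common link. If each user instead reserves the whole road and one uplink, the same capacities give an FSHR of 100%.

In a large network, the users' territories overlap and have different sizes, and their trees compete for both links and switches. The question is how much of this saving survives.

## IV. Formulation and Analysis

### A. Network Model

We follow [1] with two changes: links are undirected, and the alternatives of one user share resources.

The network is a graph $G=(V,L)$. Its $m=|V|+|L|$ nodes and links are called *resources*. Node $u$ has available TCAM $\mathcal C_u$, and link $e$ has available bandwidth $\mathcal C_e$. Resources of zero capacity are treated as deleted. The graph is *$K_h$-minor-free* if deletions and contractions cannot produce the complete graph $K_h$. Planar graphs are $K_5$-minor-free.

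User $i\in\mathbb U$ sends a flow of bandwidth $b^i>0$ to a server $d^i$. It stays in its current cell $\varsigma^i$, whose route is already installed, with probability $\mathcal P^{i,\varsigma^i}$. It moves to a cell $s$ of a nonempty set $\mathbb S^i\subseteq V\setminus\{d^i\}$ with probability $\mathcal P^{i,s}$. Movements of different users may be correlated. We write $\log$ for $\log_2$.

**TABLE I. Parameters**

| Symbol | Definition |
|---|---|
| $\zeta$ | Largest size of a set $\mathbb S^i$ |
| $K$ | Number of distinct servers |
| $J$ | Number of bandwidth classes, that is, distinct values of $\lceil\log b^i\rceil$ |
| $H$ | Upper bound on the entropy of the distribution $\mathcal P^{i,\cdot}$, averaged over users |

### B. Problem Formulation

A *reservation* gives each user a tree $T_i$ containing $d^i$, or nothing. Each node of $T_i$ holds one rule that forwards the user's traffic toward $d^i$. The reservation is *feasible* if

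$$|\{i:u\in T_i\}|\le \mathcal C_u\quad(u\in V),\qquad \sum_{i:\,e\in T_i}b^i\le \mathcal C_e\quad(e\in L).$$

No outcome of the movements can then overload a resource. The average FSHR is

$$\mathcal R=\frac1{|\mathbb U|}\sum_{i\in\mathbb U}\Big(\mathcal P^{i,\varsigma^i}+\sum_{s\in\mathbb S^i\cap T_i}\mathcal P^{i,s}\Big).$$

Any union of paths to $d^i$ contains a tree covering the same cells. Our impossibility results therefore also apply to separate reservations.

An instance has **headroom $\alpha$** if, for every choice of cells $s_i\in\mathbb S^i$, there are paths from $s_i$ to $d^i$ that together respect the capacities $\mathcal C/\alpha$. It has **small flows** if all positive capacities satisfy

$$\mathcal C_u\ge4J(\ln m+2),\qquad \mathcal C_e\ge4J(\ln m+2)\max_i b^i. \tag{1}$$

For $m=10^4$, this asks for room for 45 flows per class. Our guarantees also apply to symmetric full-duplex links, with $\alpha/2$ in place of $\alpha$.

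### C. Main Results

***Theorem 1:*** For each fixed $h\ge3$ there is a constant $c_h=2^{O(h)}$ such that the following hold on every $K_h$-minor-free instance with small flows and headroom $\alpha$.

1. Given $\alpha$ and $H$, a randomized polynomial-time algorithm always returns a feasible reservation, and
$$\mathbb E[\mathcal R]\ \ge\ \frac{\alpha}{\alpha+c_hJ\,(H+\log(2K))}.$$
2. If $\alpha\ge c_hJ\log(K(\zeta+1))$, a deterministic polynomial-time algorithm returns a feasible reservation with $\mathcal R=1$.

Call an instance *basic* if it has one server, unit bandwidths and small flows.

***Theorem 2:*** For all $\alpha\ge1$ and $H\ge2$, there is a basic planar instance with headroom $\alpha$ and entropy at most $H$ in which every feasible reservation has

$$\mathcal R\le\frac{\alpha}{\alpha+H/136}.$$

For a class $\mathcal G$ of graphs, consider all basic instances on $\mathcal G$ with entropy at most $H$. Let $\alpha_{\mathcal G}(H,\varepsilon)$ be the infimum of the values $\alpha\ge1$ for which headroom $\alpha$ guarantees a feasible reservation with $\mathcal R\ge1-\varepsilon$.

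***Theorem 3:*** Let $\mathcal G$ be any class of graphs, let $H\ge2$, and let $0<\varepsilon\le1/4$. As $H/\varepsilon\to\infty$:

1. If $\mathcal G$ excludes some fixed minor, then $\alpha_{\mathcal G}=O(H/\varepsilon)$. If it also has unbounded treewidth, then $\alpha_{\mathcal G}=\Theta(H/\varepsilon)$.
2. If $\mathcal G$ excludes no fixed minor, then $\alpha_{\mathcal G}=2^{\Theta(H/\varepsilon)}$.

### D. Problem Analysis

A set $X$ of resources *separates* a node set $S$ if $S$ is not contained in one component of $G-X$. This includes the case $X\cap S\ne\emptyset$.

Fix a bandwidth class, and let $B$ be its largest bandwidth. We give the class a $1/J$ share of the network, measured in flows:

$$c_u=\mathcal C_u/J,\qquad c_e=\mathcal C_e/(JB). \tag{2}$$

Write $c(X)=\sum_{v\in X}c_v$.

***Lemma 1:*** Suppose the headroom is $\alpha$. For some users $i$ of the class, let $S_i$ consist of $d^i$ and a nonempty subset of $\mathbb S^i$. Then every $X$ separates at most $(2J/\alpha)c(X)$ of the sets $S_i$.

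*Proof:* If $X$ separates $S_i$, then some cell of $S_i$ has no path to $d^i$ that avoids $X$. Place every separated user in such a cell, and take the paths given by the headroom. Each of these users' paths meets $X$. A node carries at most $\mathcal C_u/\alpha$ of them. A link carries at most $2\mathcal C_e/(\alpha B)$, since every bandwidth in the class exceeds $B/2$. □

## V. Algorithm Design for Tree Packing

This section proves an approximate converse to Lemma 1.

***Theorem 4:*** Let $G$ be $K_h$-minor-free, $h\ge3$, with capacities $c_v\ge\eta>0$ on its $m$ resources. Let $S_1,\dots,S_N$ be node sets with $2\le|S_i|\le q$, each containing one of $K$ fixed roots. Suppose every $X$ separates at most $\lambda c(X)$ of these sets. Then trees $T_i\supseteq S_i$ can be found in deterministic polynomial time such that each resource $v$ lies in at most

$$\Big(4\lambda\gamma_h\log(Kq)+\frac{2(\ln m+2)}{\eta}\Big)c_v$$

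trees, where $\gamma_h=2^{O(h)}$.

Replicating the sets and scaling the capacities makes the second term tend to zero. This gives the fractional packing theorem of Section I. Taking every node as a root gives a fractional gap of $O(\log m)$ for arbitrary groups and fixed $h$.

### A. Algorithm Design

The algorithm has two components. One builds a tree under given resource prices, and the other adjusts the prices. We may assume that $G$ is connected, by treating its components separately.

*1) Weighted Graph:* Form $G^+$ by subdividing each link and attaching a new leaf to each original node. This graph is still $K_h$-minor-free, and every resource is now a vertex. Below, *leaf* always means one of the new leaves. Let $S^+$ be the set of leaves attached to $S$, and call the leaves attached to roots *anchors*. For $|S|\ge2$, a set of resources separates $S$ in $G$ exactly when it separates $S^+$ in $G^+$.

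Resources have prices $w_v>0$, and leaves have price zero. Give each edge $uv$ of $G^+$ length $(w_u+w_v)/2$, and let $\operatorname{dist}$ be the resulting distance. A leaf $x$ is *$\sigma$-near* a vertex $v$ if

$$\operatorname{dist}(x,v)-w_v/2\le\sigma .$$

Equivalently, some path from $x$ to $v$ has price at most $\sigma$, not counting $v$.

*2) Tree Construction:* Algorithm 1 merges terminals whenever the price per terminal is at most twice the current scale.

> **Algorithm 1: Tree Construction**
>
> **Input:** prices $w$, terminal set $S$, size bound $q$.
>
> 1. Set $R\leftarrow S^+$ and $T\leftarrow\emptyset$. Let $D$ be the diameter of $S^+$, and let $\sigma$ be the largest integer power of two not exceeding $D/(8q)$.
> 2. While some $v$ has a set $Q=\{x\in R: x\text{ is }\sigma\text{-near }v\}$ with $|Q|\ge2$ and $w_v\le\sigma|Q|$, add shortest paths from $Q$ to $v$ to $T$, and remove all but one member of $Q$ from $R$.
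> 3. Set $R_\sigma\leftarrow R$. If $|R|>1$, double $\sigma$ and go to step 2.
> 4. Return a tree of $G$ that spans $S$ and uses only resources of $T$.

*3) Load Balancing:* Let $\ell_v$ be the number of current trees that use resource $v$. Put

$$\theta_v=\eta/c_v,\qquad y_v=(1+\theta_v)^{\ell_v},\qquad w_v=\theta_vy_v,\qquad \Phi=\sum_v y_v. \tag{3}$$

> **Algorithm 2: Tree Packing**
>
> 1. Start with arbitrary trees $T_i\supseteq S_i$.
> 2. Compute the prices (3). Run Algorithm 1 on each $S_i$ to obtain $T_i'$.
> 3. If some $i$ has $w(T_i)/2-w(T_i')\ge\Phi/N$, replace that one tree by $T_i'$ and go to step 2. Otherwise, stop.

### B. Algorithm Analysis

We use three published facts about $K_h$-minor-free graphs.

- **(F1)** Every such graph has a vertex of degree at most $\nu=O(h\sqrt{\log h})$ [23]. Hence it has an orientation with outdegrees at most $\nu$, and at most $\nu n$ edges if it has $n$ vertices.
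- **(F2)** Such a graph on $n$ vertices has at most $\kappa n$ cliques, where $\kappa=2^{50h}$ [24].
- **(F3)** There is $\beta=O(h^2)$, $\beta\ge1$, with the following property [18], [19]. For any edge lengths and any $\Delta>0$, the vertices have a random partition into parts of diameter at most $\Delta$, measured in the whole graph. For each vertex, the ball of radius $\Delta/\beta$ around it lies in its part with probability at least $1/2$.

At scale $\sigma$, define the *budget* of a vertex by

$$k_v=\min\{q,\ \max\{1,\lfloor w_v/\sigma\rfloor\}\}. \tag{4}$$

A set $R$ of leaves is *$\sigma$-sparse* if each member is within distance $16q\sigma$ of an anchor, and for every $v$ at most $k_v$ members are $\sigma$-near $v$.

***Lemma 2:*** On input $S_i$, Algorithm 1 runs in polynomial time, and every $R_\sigma$ is $\sigma$-sparse. The returned tree has price at most $16\sum_\sigma\sigma(|R_\sigma|-1)$, summed over the scales visited.

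*Proof:* Once $\sigma\ge D$, all remaining terminals can merge at one of them, so there are $O(\log q)$ scales. Each removed terminal is joined to a remaining one, so $T$ ends up connected.

Every scale visited exceeds $D/(16q)$, and $S_i^+$ contains an anchor. Together with the stopping condition of step 2 and $|R_\sigma|\le q$, this gives sparsity.

A merge costs at most $w_v+\sigma|Q|\le4\sigma(|Q|-1)$. The first scale $\sigma_0$ therefore costs at most $4\sigma_0q\le D/2\le w(T)/2$. Each later scale $2\sigma$ costs at most $8\sigma(|R_\sigma|-1)$. Summing and rearranging proves the bound. □

We want to pay for each member of $R_\sigma$ with a cut around it, using cuts that do not depend on the user. A natural choice is the boundaries of small clusters. A link borders at most two clusters, but a switch can border arbitrarily many and would be charged too often. The next lemma groups clusters so that each switch borders few groups, while every sparse set still meets many.

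***Lemma 3:*** Let $M=\nu(\nu+\kappa+1)$. Consider a $K_h$-minor-free bipartite graph with sides $\mathcal A$ and $Z$, and positive integers $k_v$ for $v\in Z$. There is a random coloring of $\mathcal A$ such that:

1. The neighbors of each $v\in Z$ always receive at most $Mk_v$ colors.
2. If $\mathcal B\subseteq\mathcal A$ contains at most $k_v$ neighbors of each $v$, then $\mathcal B$ receives at least $|\mathcal B|/(\nu+1)$ colors in expectation.

*Proof:* Orient the graph by (F1), and let $\operatorname{out}(A)$ be the set of out-neighbors of $A\in\mathcal A$.

*Ordering $Z$.* For nonempty $Y\subseteq Z$, call the nonempty sets $\operatorname{out}(A)\cap Y$ *traces*. Start with the edgeless graph on $Y$ and process the distinct traces in turn. If a trace has two nonadjacent vertices, add an edge between one such pair.

Each added edge can be realized by contracting a different vertex of $\mathcal A$, so the resulting graph is $K_h$-minor-free. Every trace either contributed an edge or is a clique. By (F1) and (F2), there are at most $(\nu+\kappa)|Y|$ traces. Each has size at most $\nu$, so some $v\in Y$ lies in at most $\nu(\nu+\kappa)$ of them.

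Starting with $Y=Z$, put such a vertex last and recurse on the rest. In the resulting order, call the nonempty initial segments of $\operatorname{out}(A)$ the *prefixes* of $A$. Over all $A$, each $v$ is the last element of at most $\nu(\nu+\kappa)$ distinct prefixes.

*Coloring.* For each distinct prefix $\pi$, with last element $v$, introduce labels $(\pi,1),\dots,(\pi,k_v)$. Also give every $A$ a private label. Let $\phi_\pi$ be a uniformly random function from the set of all labels to the labels of $\pi$, chosen independently for each $\pi$. To color $A$, start from its private label and apply the functions of its prefixes, from the longest to the shortest.

*Property 1.* Elements that share a prefix $\pi$ ending at $v$ have at most $k_v$ labels after $\phi_\pi$. From then on they pass through the same functions. The neighbors $A$ with $v\in\operatorname{out}(A)$ thus receive at most $\nu(\nu+\kappa)k_v$ colors. All other neighbors are out-neighbors of $v$, and there are at most $\nu$ of them.

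*Property 2.* Distinct $A$ and $A'$ receive the same color only if, at some common prefix $\pi$, they enter $\phi_\pi$ with different labels and leave with the same label. The entering labels depend only on the functions of longer prefixes. If $\pi$ ends at $v$, this event therefore has probability at most $1/k_v$.

For $A\in\mathcal B$, let $n_A$ be the number of members of $\mathcal B$ with the color of $A$. Then

$$\mathbb E[n_A]\le1+\sum_{v\in\operatorname{out}(A)}\frac{k_v-1}{k_v}\le\nu+1.$$

The number of colors on $\mathcal B$ is $\sum_{A\in\mathcal B}1/n_A$. Jensen's inequality completes the proof. □

For a resource $v$, let $\delta_v=\min_a\operatorname{dist}(a,v)+w_v/2$, where $a$ ranges over the anchors.

***Lemma 4:*** For each $\sigma>0$ there is a nonnegative measure $\mu_\sigma$ on sets of resources such that:

1. Every $\sigma$-sparse $R$ with $|R|\ge2$ satisfies
$$\mu_\sigma\{X:X\text{ separates }R\}\ge\frac{\sigma|R|}{2(\nu+1)}.$$
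2. Every resource satisfies $\mu_\sigma\{X:v\in X\}\le6\beta M\min\{w_v,q\sigma\}$.
3. We have $\mu_\sigma\{X:v\in X\}=0$ unless $\sigma/(12\beta K)<\delta_v\le17q\sigma+w_v$.

*Proof:* Draw a partition of $G^+$ from (F3) with $\Delta=\sigma/2$. Let $f(v)$ be the distance from $v$ to the complement of its part, truncated at $\Delta$. Then $|f(u)-f(v)|\le\operatorname{dist}(u,v)$. Within a part this is the triangle inequality, and for different parts both values lie in $[0,\operatorname{dist}(u,v)]$.

Put $\rho_0=\sigma/(2\beta)$ and $r=\rho_0/(6K)$. Draw $\rho$ uniformly from

$$\{\rho\in(r,\rho_0):\ |\rho-f(a)|>r\text{ for every anchor }a\}.$$

This set has length at least $\rho_0-(2K+1)r\ge\rho_0/2$. Define

$$U=\{v:\ w_v/2<\rho<f(v)-w_v/2\}.$$

Call the components of $G^+[U]$ *pieces*. Let $Z$ consist of the vertices outside $U$ that have a neighbor in $U$. We record three observations.

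*(a) A leaf $x$ in a piece is $\sigma$-near every vertex in or adjacent to that piece.* If adjacent $u,v\in U$ lay in different parts, then $f(u)\le(w_u+w_v)/2<w_u/2+\rho$, contradicting $u\in U$. So each piece lies in one part. For $u$ in the piece and $v$ equal or adjacent to $u$,

$$\operatorname{dist}(x,v)-w_v/2\le\operatorname{dist}(x,u)+w_u/2\le\Delta+\rho\le\sigma.$$

*(b) $\Pr[v\in Z]\le6\beta w_v/\sigma$.* A neighbor in $U$ forces $f(v)>\rho-w_v/2$. Hence $v\in Z$ implies

$$\rho\le w_v/2\quad\text{or}\quad|f(v)-\rho|\le w_v/2. \tag{5}$$

These values of $\rho$ have total length at most $3w_v/2$, which gives the bound. In particular, $Z$ almost surely contains no leaf.

*(c) If $\delta_v\le r$, then $v\notin Z$.* Here $w_v/2\le r<\rho$. For the nearest anchor $a$, we also have $|f(v)-\rho|>r-\operatorname{dist}(a,v)\ge w_v/2$. So (5) fails.

Call a piece *active* if it contains a leaf within distance $16q\sigma$ of an anchor. The bipartite adjacency graph between the active pieces and $Z$ is a minor of $G^+$. Color the active pieces by Lemma 3 with the budgets (4). For each color $\chi$ in use, let $X_\chi\subseteq Z$ be the set of neighbors of the pieces of that color. Define

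$$\mu_\sigma(X)=\sigma\cdot\mathbb E\,|\{\chi:X_\chi=X\}|.$$

For property 1, a leaf whose ball of radius $\rho_0$ lies in its part belongs to $U$. Thus $\mathbb E|R\cap U|\ge|R|/2$. The pieces that meet $R$ are active. By (a) and sparsity, each contains exactly one member of $R$, since a leaf has budget 1. For the same reason, each $v\in Z$ borders at most $k_v$ of them. By Lemma 3, they receive at least $|R|/(2(\nu+1))$ colors in expectation. For each such color, $X_\chi$ cuts off a piece containing exactly one member of $R$, so it separates $R$.

For property 2, Lemma 3 gives $\mu_\sigma\{X:v\in X\}\le\sigma Mk_v\Pr[v\in Z]$. If $w_v\le\sigma$, then $k_v=1$ and (b) applies. Otherwise, $\sigma k_v\le\min\{w_v,q\sigma\}$.

For property 3, the lower bound on $\delta_v$ is (c). The upper bound follows from (a), applied to a leaf that makes an adjacent piece active. □

By properties 2 and 3, a resource is charged significantly at only $O(\log(Kq))$ scales. This is why the network size does not enter the next bound.

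***Lemma 5:*** Let $\gamma_h=192(\nu+1)\beta M\log(2^{12}\beta)=2^{O(h)}$. Under the hypotheses of Theorem 4 and for any positive prices, the trees of Algorithm 1 satisfy

$$\sum_iw(T_i')\le\lambda\gamma_h\log(Kq)\sum_vc_vw_v .$$

*Proof:* Let $\mu=\sum_\sigma\mu_\sigma$, summed over all integer powers of two. A set that separates a subset of $S_i^+$ also separates $S_i$. Lemmas 2 and 4 therefore give

$$w(T_i')\le32(\nu+1)\,\mu\{X:X\text{ separates }S_i\}.$$

Summing over $i$ and using the cut condition,

$$\sum_iw(T_i')\le32(\nu+1)\lambda\sum_vc_v\,\mu\{X:v\in X\}. \tag{6}$$

Fix $v$. Scales $\sigma\ge12\beta K\delta_v$ contribute nothing. There are at most $\log(408\beta Kq)+1$ scales in $[\delta_v/(34q),\,12\beta K\delta_v)$, and each contributes at most $6\beta Mw_v$.

A scale below $\delta_v/(34q)$ contributes only if $w_v\ge\delta_v-17q\sigma>\delta_v/2$. In that case, these scales together contribute at most $6\beta M\sum_\sigma q\sigma\le6\beta M\delta_v/17\le6\beta Mw_v$. Hence

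$$\mu\{X:v\in X\}\le6\beta Mw_v\log(2^{11}\beta Kq).$$

Since $Kq\ge2$, the last logarithm is at most $\log(2^{12}\beta)\log(Kq)$. Substituting into (6) proves the lemma. □

*Proof of Theorem 4:* Since $\theta_v\le1$, removing $T_i$ lowers $\Phi$ by at least $w(T_i)/2$. Adding $T_i'$ then raises it by at most $w(T_i')$. Each replacement thus multiplies $\Phi$ by at most $1-1/N$. As $m\le\Phi\le m2^N$, there are at most $N^2$ replacements. For rational input, all numbers have polynomial length.

Write $\Gamma=\lambda\gamma_h\log(Kq)$. At termination, Lemma 5 gives

$$\tfrac12\sum_iw(T_i)<\Phi+\sum_iw(T_i')\le(1+\Gamma\eta)\Phi.$$

On the other hand, convexity of $y\ln y$ gives

$$\sum_iw(T_i)=\sum_v\theta_v\ell_vy_v\ge\sum_vy_v\ln y_v\ge\Phi\ln(\Phi/m).$$

So $\ln\Phi<\ln m+2+2\Gamma\eta$. Finally, $\eta\ell_v/(2c_v)\le\ln y_v\le\ln\Phi$, which yields the stated bound. □

## VI. Algorithm Design for Proactive Flow Setup

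### A. Algorithm Design

The controller keeps each user's likely cells and packs trees for them. If the headroom is too small for all these trees, it installs a random sample. Put $a=32J\gamma_h$ and $H'=H+\log(2K)$.

> **Algorithm 3: Proactive Flow Setup**
>
> 1. Set $\tau\leftarrow\max\{\alpha/a,\,2H'\}$ and $\xi\leftarrow a\tau/\alpha$.
> 2. Set $S_i\leftarrow\{d^i\}\cup\{s\in\mathbb S^i:\mathcal P^{i,s}\ge2^{-\tau}\}$. Users with $|S_i|=1$ receive no tree.
> 3. Run Algorithm 2 on each bandwidth class with the capacities (2).
> 4. If $\xi>1$, keep each tree independently with probability $1/(4\xi)$. If a class still exceeds a capacity in (2), discard all its trees.

### B. Algorithm Analysis

*Proof of Theorem 1:* Every omitted cell has $\log(1/\mathcal P^{i,s})>\tau$. The omitted probability, averaged over users, is therefore at most $H/\tau$. Before step 4, the FSHR is at least $1-H/\tau\ge1/2$.

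Each $S_i$ has at most $2^\tau+1$ nodes, so $q=\max_i|S_i|$ satisfies $\log(Kq)\le2\tau$. By Lemma 1 and (1), Theorem 4 applies with $\lambda=2J/\alpha$ and $\eta=4(\ln m+2)$. Since $\xi\ge1$, the load of a class on resource $v$ is at most

$$\big(16J\gamma_h\tau/\alpha+\tfrac12\big)c_v=\tfrac12(\xi+1)c_v\le\xi c_v.$$

Suppose $\xi=1$. The reservation is then feasible, and $x=aH'/\alpha\le1/2$. Hence $\mathcal R\ge1-x\ge1/(1+2x)$.

Suppose $\xi>1$, so that $\tau=2H'$. Step 4 ensures feasibility. Condition on a given tree being sampled, and let $Y$ count the other sampled trees of its class that use $v$. Then $\mathbb E Y\le c_v/4$, and independence gives $\mathbb E\,2^Y\le e^{c_v/4}$. Therefore

$$\Pr[Y+1>c_v]\le2^{1-c_v}e^{c_v/4}\le2e^{-c_v/4}<\frac1{2m}.$$

By a union bound over resources, each tree survives with probability at least $1/(8\xi)$. Thus $\mathbb E[\mathcal R]\ge1/(16\xi)=\alpha/(32aH')$.

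In both cases, part 1 holds with $c_h=1024\gamma_h$. For part 2, take $S_i=\mathbb S^i\cup\{d^i\}$. Theorem 4 bounds the load of each class by

$$\big(8J\gamma_h\log(K(\zeta+1))/\alpha+\tfrac12\big)c_v\le c_v. \qquad □$$

The true probabilities need not be known. If step 2 uses any predicted distribution on the same cells, the proof holds with $H$ an upper bound on the average cross-entropy. A predictor's log-loss thus gives a capacity guarantee.

## VII. Worst-Case Evaluation

### A. Settings

Each instance below has one server and unit bandwidths. We specify integer *base capacities* and then multiply them by $\alpha$. Unspecified capacities are large enough never to bind.

Suppose every cut has base capacity at least the number of users with a candidate cell behind it. The integral max-flow min-cut theorem then routes every choice of positions, so the headroom is $\alpha$. Replicating all users and scaling all capacities by the same integer ensures (1) and changes none of the arguments.

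Each user moves with probability $p$, to a uniformly random candidate cell. Let $\bar f$ be the fraction of candidate cells that a reservation covers, averaged over users. Then

$$\mathcal R=1-p+p\bar f, \tag{7}$$

and the entropy is at most $1+p\log\zeta$. For $p=1$, it is at most $\log\zeta$.

### B. Planar Topologies

The construction superposes users of many scales on a grid, in the spirit of the lower bound in [9].

*Proof of Theorem 2:* Let $n=2^k$ with $k\ge1$. Take $n$ copies of the $n\times n$ grid. Join each boundary node to the server once for each missing grid neighbor, and give every link base capacity $n$. The two parallel links at a corner may be merged by adding their capacities. The graph is planar, and its total link capacity is $2\alpha n^3(n+1)\le3\alpha n^4$.

For each $t\in\{1,2,4,\dots,n/2\}$, split the copies into bundles of $t$. For each bundle and each pair of residues modulo $t$, create $n/t$ users of type $t$. Their candidate cells are the nodes of the bundle whose coordinates have those residues. Each of the $k$ types has $n^2$ users, and a user of type $t$ has $n^2/t$ cells.

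*Headroom.* Let $A$ be a set of nodes in one copy. Every row and every column that meets $A$ supplies two links leaving $A$, so at least $4\sqrt{|A|}$ links leave it. The number of users with a cell in $A$ is at most

$$\sum_t\frac nt\min\{t^2,|A|\}\le4n\sqrt{|A|},$$

by summing one geometric series on each side of $t=\sqrt{|A|}$. Adding over the copies verifies every cut.

*Coverage.* Call a cell of a type-$t$ user *deep* if its distance from the server is at least $t/2$. The coordinates $x\in\{1,\dots,n\}$ with $\min\{x,n+1-x\}<t/2$ are distinct modulo $t$. In each copy, the user's other cells therefore lie in one row and one column. At most $2n$ of its cells are not deep.

View links as unit segments. The open balls of radius $t/2$ around the user's deep cells are disjoint and avoid the server. Its tree has length at least $t/2$ in the ball of every covered deep cell. Covering a fraction $f_i$ of its cells thus takes at least

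$$(f_in^2/t-2n)\,t/2=f_in^2/2-nt$$

links. Summing over users gives $\bar fkn^4/2-n^4\le3\alpha n^4$, so

$$\bar f\le8\alpha/k. \tag{8}$$

*Parameters.* If $H\le64\alpha$, take $k=\lceil16\alpha\rceil\le17\alpha$ and $p=H/(4k)\le1$. The entropy is at most $1+2kp\le H$. By (7) and (8), $\mathcal R\le1-p/2\le1-H/(136\alpha)$.

If $H>64\alpha$, take $p=1$ and $k=\lfloor H/2\rfloor\ge H/4$. The entropy is at most $H$, and $\mathcal R\le32\alpha/H\le\alpha/(\alpha+H/64)$. Both bounds imply the theorem. □

By (8), full coverage needs headroom $\Omega(\log\zeta)$. The counting also applies to fractional packings. The logarithms in Theorem 1(2) and Theorem 4 are therefore tight for one server on planar graphs.

### C. General Topologies

The next construction adapts the expander with a common sink of [8].

***Lemma 6:*** There is an absolute constant $c$ such that, for all $\alpha\ge1$ and integers $\zeta\ge1$, some instance has headroom $\alpha$, has $\zeta$ cells per user, and forces $\bar f\le c\alpha/\zeta$. Only link capacities bind in this instance.

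*Proof:* For some constant $d_0$ and arbitrarily large $n$, there is a $d_0$-regular graph on $n$ nodes in which at least $|A|$ links leave every set $A$ with $|A|\le n/2$ [25]. Let $W=\binom n\zeta$. For large $n$, at least half of the $\zeta$-subsets have all pairwise distances at least $2\zeta$. Create $n$ users for each such subset, so that $nW/2\le|\mathbb U|\le nW$. Each node is a candidate of at most $\zeta W$ users.

Give the expander links base capacity $\zeta W$. Join every node to the server with base capacity $2W$. The expander links verify the cuts with $|A|\le n/2$, and the server links verify the others.

Assign length $1/\zeta$ to expander links and length 1 to server links. The open unit balls around a user's cells are disjoint and avoid the server. A tree covering $z$ cells thus has length at least $z$. Comparing total length with capacity gives

$$\bar f\zeta|\mathbb U|\le\alpha(d_0/2+2)nW\le\alpha(d_0+4)|\mathbb U|. \qquad □$$

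*Proof of Theorem 3:* An instance in which only links bind transfers to any graph that contains its graph as a minor. Give ample capacity to all nodes and to the links inside each contracted set. Give one representative of each original link its capacity, and give the remaining links capacity zero. Place each cell and the server at one node of the corresponding contracted set. Paths lift and trees contract, so the headroom and the bound on $\bar f$ are preserved. Replication restores (1).

The upper bound in part 1 follows from Theorem 1. A class of unbounded treewidth contains every planar graph as a minor [26]. Theorem 2 then gives $\alpha_{\mathcal G}\ge(1-\varepsilon)H/(136\varepsilon)$.

For the lower bound in part 2, transfer Lemma 6 with $p=2\varepsilon$ and $\zeta=\lfloor2^{H/(4\varepsilon)}\rfloor$. The entropy is at most $1+H/2\le H$. By (7), an FSHR of $1-\varepsilon$ requires $\bar f\ge1/2$, and hence $\alpha\ge\zeta/(2c)$.

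For the upper bound, keep the cells of probability at least $2^{-H/\varepsilon}$. As in Section VI, this loses at most $\varepsilon$. At most $2^{H/\varepsilon}$ choices of positions list all kept cells of all users. The union of their reactive routings is feasible when $\alpha\ge2^{H/\varepsilon}$. □

### D. Dependence on the Excluded Minor

The exponential dependence on $h$ cannot be avoided.

***Theorem 5:*** Any constants $c_h$ for which Theorem 1(2) holds satisfy $c_h\ge2^{\Omega(h)}$, even for basic instances.

*Proof:* The construction is given in Appendix A. □

## VIII. Conclusion

We have determined the worst-case capacity cost of proactive flow setup with shared reservations, for undirected networks with small flows and boundedly many servers and bandwidth classes. On planar topologies, for $\alpha\ge1$ and $H\ge2$, the optimal odds of a miss are $\Theta(H/\alpha)$. The upper bound extends to exactly those classes of topologies that exclude a minor.

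The optimal dependence on $J$ and $K$ remains open. So do the corresponding laws for asymmetric links and for routes with propagation-delay limits, which our model does not impose.

## Appendix A: Proof of Theorem 5

Fix $g\ge2$, and put $\Lambda=2^g$ and $\zeta=\Lambda^g$. Take a complete $\zeta$-ary tree of depth $g$, used only for indexing. Each vertex at a level from 1 to $g$ is a switch linked to the server.

A *type* is a set $I\subseteq\{1,\dots,g\}$ containing $g$. For each leaf $x$ of the tree and each type $I$, create a cell $(x,I)$. Link it to the ancestors of $x$ at the levels in $I$, counting $x$ as its own ancestor. Bags consisting of the server, the $g$ ancestors of a leaf and one cell show that the treewidth is at most $g+1$. The graph is therefore $K_{g+3}$-minor-free.

Let $j_I$ be the largest element of $I\cup\{0\}$ not exceeding $j$. A user of type $I$ is specified by a rooted subtree in which every vertex at level $j-1$ has $\Lambda^{j_I-(j-1)_I}$ children. This subtree has $\Lambda^{j_I}$ vertices at level $j$. The user's candidates are the cells $(x,I)$ for its $\zeta$ leaves $x$.

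Create $N_0$ users of each type, spread equally over all such subtrees. By symmetry, a level-$j$ switch lies in the subtrees of $N_0\Lambda^{j_I}/\zeta^j$ users of type $I$. Give it base TCAM $C_j=N_0\Lambda^j/\zeta^j$, choosing $N_0$ so that all these numbers are integers.

*Headroom.* Let $X$ be a set of switches. A user of type $I$ that is separated by $X$ has a cell $(x,I)$ with all its neighbors in $X$. Thus $I\subseteq I(x)$, where $I(x)$ is the set of levels at which the ancestor of $x$ lies in $X$.

If $I=I(x)$, charge the user to $x$. Only one type is charged to $x$, so $x$ receives at most $C_g$ charges. Otherwise, charge the user to the ancestor of $x$ at some level $j\in I(x)\setminus I$. Here $j<g$ and $j_I\le j-1$, so this switch receives at most $2^gN_0\Lambda^{j-1}/\zeta^j=C_j$ charges over all types. This verifies every cut.

*Coverage.* Price a level-$j$ switch at $\Lambda^{g-j}$. It is adjacent to at most $\Lambda^{g-j}$ cells of any one user. A tree covering all $\zeta$ cells therefore has price at least $\zeta$. There are $2^{g-1}N_0$ users, and the total priced capacity is

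$$\alpha\sum_{j=1}^g\zeta^jC_j\Lambda^{g-j}=\alpha gN_0\zeta.$$

Full coverage thus requires $\alpha\ge2^{g-1}/g$. Since $\log(\zeta+1)\le g^2+1$, we obtain $c_{g+3}\ge2^{g-1}/(g(g^2+1))$. ■
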